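# A SHORT PROOF OF THE MSE BOUND FOR NON-EQUALLY SPACED WAVELET REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pensky and Vidakovic (2001) bounded the pointwise mean squared error of a linear wavelet regression estimator for a random design with unknown density $f$. In their setting the regression function has a bounded $s$-th derivative, this function and the conditional second moment of the response are dominated by multiples of $f$, and $f$ is estimated at a prescribed rate by a linear estimator with a suitably bounded kernel. We give a short proof of their theorem. It rests on an elementary inequality for a truncated reciprocal and on one fourth moment, and it needs no tail estimate. The proof uses only some of the original conditions, and gives a finite-sample bound and smaller leading constants.

*Key words and phrases*: Leave-one-out estimator, mean squared error, NES regression, projection kernel, random design, wavelets.

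## 1. Introduction

A wavelet coefficient of a regression function is an integral with respect to Lebesgue measure, whereas a sample average approximates an integral with respect to the design distribution. For a random, non-equally spaced (NES) design, the mismatch can be corrected by dividing each response by the design density. If this density is unknown, it is replaced by an estimate, and observations at which the estimate is too small are discarded. The resulting weights are dependent and discontinuous, and this is the main obstacle to computing the risk.

Pensky and Vidakovic (2001) studied such an estimator with leave-one-out weights. Their Theorem 2.1 bounds its mean squared error (MSE) uniformly on the real line, without a positive lower bound on the design density. Trimming of small density estimates appears earlier in Härdle and Stoker (1989). Delyon and Portier (2016) analyze untrimmed leave-one-out weights, and Schnaidt Grez and Vidakovic (2018) use estimated density weights in additive wavelet models. Both papers assume that the density is bounded away from zero on the region of interest. Other wavelet estimators for random designs are treated by Kerkyacharian and Picard (2004), Monnier (2011) and Chesneau (2014). We know of no proof of the Pensky–Vidakovic theorem other than the original one. That proof works coefficient by coefficient, separates the density estimation error from the trimming error, and bounds seven terms, one of them by Bernstein's inequality.

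In this paper the two errors are handled together, by a deterministic inequality applied before any expectation is taken. The whole cost of not knowing the density is then one diagonal and one off-diagonal term, and the probability of trimming never has to be estimated. The inequality is a pathwise analogue of Lemma 2.1 of Neumann (1997), which concerns the truncated reciprocal of an empirical characteristic function. From Pensky and Vidakovic we retain the comparison with the known-density estimator, the expansion of the square, and the conditioning on two design points. Working with the projection kernel in place of individual coefficients is standard; see Härdle *et al.* (1998).

## 2. The estimator and its mean squared error

Let $\phi$ be the real orthonormal scaling function of an $s$-regular multiresolution analysis of $\mathbb L_2(\mathbb R)$, $s\ge2$, with support in $[-A,A]$. Write $\phi_{J,k}(x)=2^{J/2}\phi(2^Jx-k)$, $\|\phi\|_c=\sup|\phi|$ and $\|\phi\|_L=\int|\phi|$.

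Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent copies of $(X,Y)$, where $X$ has density $f$. Put $m(x)=\mathbb E(Y\mid X=x)$ and $v(x)=\mathbb E(Y^2\mid X=x)$. For a kernel $\mathbb K_n$ and a threshold $\delta_n>0$, define

$$
\hat f_{-i}(t)=\frac1{n-1}\sum_{j\ne i}\mathbb K_n(t,X_j),\qquad
w_i=\begin{cases}1/\hat f_{-i}(X_i),&\text{if }\hat f_{-i}(X_i)\ge\delta_n,\\ 0,&\text{otherwise.}\end{cases}
$$

The estimator of Pensky and Vidakovic is

$$
\hat m_n(x)=\sum_k\hat c_{J,k}\,\phi_{J,k}(x),\qquad
\hat c_{J,k}=\frac1n\sum_{i=1}^n\phi_{J,k}(X_i)\,Y_i\,w_i. \tag{2.1}
$$

Fix $\gamma\ge1$ and set $\varepsilon_n=n^{-\gamma/(2\gamma+1)}$. We use the following conditions.

B1. $v(x)\le V_1f(x)$ and $m^2(x)\le V_2f^2(x)$ for all $x$;

B2. $\sup_{x,y}|\mathbb K_n(x,y)|\le C_1n^{1/(2\gamma+1)}=C_1n\varepsilon_n^2$;

B3. $\sup_t\mathbb E(\hat f_{-1}(t)-f(t))^2\le C_3\varepsilon_n^2$;

B4. $m\in C^s(\mathbb R)$ and $\sup|m^{(s)}|\le m_s<\infty$.

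These are conditions A2, A3(a), the first half of A4, and A5 of the original paper. Put

$$
L=(2A+1)\|\phi\|_c\|\phi\|_L,\qquad M=(2A+1)\|\phi\|_c^2,\qquad C_7=\left(\frac{L\,m_s(2A)^s}{s!}\right)^2,
$$

$$
c=\max\big(4C_1,\sqrt{C_3}\big),\qquad \rho_n=1+4c\,\varepsilon_n/\delta_n.
$$

The constant $C_7$ is the same as in that paper, and so is the target value for $2^J$:

$$
\ell_n=\begin{cases}
n^{2\gamma/[(2\gamma+1)(2s+1)]}(\ln n)^{-2/(2s+1)},&\text{if }2\gamma\ge2s+1,\\
n^{(2\gamma-1)/[2s(2\gamma+1)]}(\ln n)^{1/s},&\text{if }2\gamma<2s+1.
\end{cases}
$$

THEOREM 2.1. *Assume* B1–B4.

(i) *For every $n\ge2$, every integer $J$ and every $\delta_n>0$,*

$$
\sup_x\big[\mathbb E(\hat m_n(x)-m(x))^2\big]^{1/2}
\le\sqrt{C_7}\,2^{-Js}+(1+\rho_n)\sqrt{\frac{V_1M2^J}{n}}+\rho_n^2L\sqrt{V_2}\,\delta_n. \tag{2.2}
$$

(ii) *Let $\delta_n=\delta_0\varepsilon_n\ln n$ with $\delta_0>0$, and let $2^J/\ell_n$ stay bounded away from $0$ and $\infty$. Then, as $n\to\infty$,*

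$$
\sup_x\mathbb E(\hat m_n(x)-m(x))^2\le(C_7+o(1))\,2^{-2Js}. \tag{2.3}
$$

*In particular, if $2^J\sim\ell_n$, or if $J=\lceil\log_2\ell_n\rceil$, then*

$$
\sup_x\mathbb E(\hat m_n(x)-m(x))^2\le(C_7+o(1))\times
\begin{cases}
n^{-4\gamma s/[(2\gamma+1)(2s+1)]}(\ln n)^{4s/(2s+1)},&\text{if }2\gamma\ge2s+1,\\
n^{-(2\gamma-1)/(2\gamma+1)}(\ln n)^{-2},&\text{if }2\gamma<2s+1.
\end{cases} \tag{2.4}
$$

Here $2^J\sim\ell_n$ means that the ratio tends to one along the sample sizes considered. If the two sides are only of the same order, (2.3) still gives the rates in (2.4).

The theorem of Pensky and Vidakovic is (2.4) with the leading constant $C_5+C_7$ in the first case and $C_6+C_7$ in the second, where $C_5$ and $C_6$ are explicit positive constants. It therefore follows from Theorem 2.1, constants included. Their remaining hypotheses are not needed: boundedness of $f$, square integrability of $m$, symmetry of $\mathbb K_n$, condition A3(b), the fourth-moment half of A4, and $\delta_0\ge4C_1$.

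Under B1–B4, the bound (2.2) also shows that another level gives a faster rate than (2.4). With the same threshold and $2^J$ of order $n^{1/(2s+1)}$, the MSE is $O(n^{-2s/(2s+1)}+\delta_n^2)$ uniformly in $x$. For $\gamma>s$ this is the usual rate $n^{-2s/(2s+1)}$.

## 3. Proof of Theorem 2.1

We drop the index $n$ from $\delta_n$, $\varepsilon_n$ and $\rho_n$, and set

$$
R_i=1+|\hat f_{-i}(X_i)-f(X_i)|/\delta.
$$

The first lemma bounds the error of the weight $w_i$ in terms of $R_i$, and the second bounds $R_i$. Note that $f(X_i)>0$ almost surely.

LEMMA 1. *Whenever $f(X_i)>0$,*

$$
\left|w_i-\frac1{f(X_i)}\right|\le\min\left\{\frac{R_i}{f(X_i)},\ \frac{\delta R_i^2}{f^2(X_i)}\right\}.
$$

PROOF OF LEMMA 1. Write $a=f(X_i)$ and $b=\hat f_{-i}(X_i)$. We must show that $|aw_i-1|\le R_i$ and $a|aw_i-1|\le\delta R_i^2$.

If $b\ge\delta$, then $|aw_i-1|=|a-b|/b\le R_i$. Also $a/b\le1+|a-b|/b\le R_i$, so $a|aw_i-1|=(a/b)|a-b|\le\delta R_i^2$.

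If $b<\delta$, then $|aw_i-1|=1\le R_i$ and $a\le\delta+|a-b|=\delta R_i\le\delta R_i^2$. ∎

LEMMA 2. *Under* B2 *and* B3, $\ \mathbb E(R_i^4\mid X_1,X_2)\le\rho^4$ *for $i=1,2$.*

PROOF OF LEMMA 2. By symmetry we may take $i=1$. For fixed $t$, write

$$
\hat f_{-1}(t)-f(t)=\beta+\eta_2+\sum_{j=3}^n\eta_j,\qquad
\eta_j=\frac{\mathbb K_n(t,X_j)-\mathbb E\,\mathbb K_n(t,X)}{n-1},
$$

where $\beta$ is the bias of $\hat f_{-1}(t)$. Condition B2 gives $|\eta_j|\le4C_1\varepsilon^2\le c\varepsilon$, and B3 gives $\beta^2+(n-1)\mathbb E\eta_2^2\le(c\varepsilon)^2$. Since the $\eta_j$ are i.i.d. and centered,

$$
\mathbb E\Big(\sum_{j=3}^n\eta_j\Big)^4\le(n-2)\,\mathbb E\eta_2^4+3\big[(n-2)\,\mathbb E\eta_2^2\big]^2\le4(c\varepsilon)^4.
$$

Conditioning on $X_1=t$ and on $X_2$ does not change the law of this sum, and $|\beta+\eta_2|\le2c\varepsilon$ always. By Minkowski's inequality, the conditional $\mathbb L_4$ norm of $R_1$ is at most $1+(2+\sqrt2)c\varepsilon/\delta\le\rho$. ∎

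PROOF OF THEOREM 2.1. Fix $x$, and let $p(t)=\sum_k\phi_{J,k}(x)\phi_{J,k}(t)$ be the projection kernel at $x$. At most $2A+1$ of the numbers $\phi_{J,k}(x)$ are nonzero. Hence

$$
\int|p|\le L,\qquad \int p^2=\sum_k\phi_{J,k}^2(x)\le M2^J,\qquad p(t)=0\ \text{ for }|t-x|>2A\,2^{-J}. \tag{3.1}
$$

By (2.1), $\hat m_n(x)=n^{-1}\sum_ip(X_i)Y_iw_i$. Put $U_i=p(X_i)Y_i\,[w_i-1/f(X_i)]$. Then $\hat m_n(x)-m(x)=T_1+T_2+T_3$, where

$$
T_1=\int pm-m(x),\qquad
T_2=\frac1n\sum_{i=1}^n\frac{p(X_i)Y_i}{f(X_i)}-\int pm,\qquad
T_3=\frac1n\sum_{i=1}^nU_i.
$$

*The bias $T_1$.* The projection kernel of an $s$-regular multiresolution analysis reproduces polynomials: $\int pq=q(x)$ for every polynomial $q$ of degree at most $s$ (Meyer (1992), Section 2.6). Let $q$ be the Taylor polynomial of $m$ at $x$ of degree $s-1$. By B4 and (3.1),

$$
|T_1|=\left|\int p\,(m-q)\right|\le L\,\frac{m_s(2A\,2^{-J})^s}{s!}=\sqrt{C_7}\,2^{-Js}. \tag{3.2}
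$$

*The sampling error $T_2$.* By B1, $m$ vanishes wherever $f$ does, so the i.i.d. summands in $T_2$ have mean $\int pm$. Therefore

$$
\mathbb ET_2^2\le\frac1n\int_{\{f>0\}}\frac{p^2v}{f}\le\frac{V_1M2^J}{n}. \tag{3.3}
$$

*The weighting error $T_3$.* Given the design $\mathbf X=(X_1,\ldots,X_n)$, the weights are fixed and the $U_i$ are independent. Pairing the two bounds of Lemma 1 with the two bounds of B1, we get

$$
\mathbb E(U_i^2\mid\mathbf X)\le V_1\frac{p^2(X_i)}{f(X_i)}R_i^2,\qquad
|\mathbb E(U_i\mid\mathbf X)|\le\sqrt{V_2}\,\delta\,\frac{|p(X_i)|}{f(X_i)}R_i^2.
$$

Lemma 2 and the Cauchy–Schwarz inequality give $\mathbb E(R_1^2\mid X_1,X_2)\le\rho^2$ and $\mathbb E(R_1^2R_2^2\mid X_1,X_2)\le\rho^4$. On integrating over the independent variables $X_1$ and $X_2$, the factors $1/f$ cancel against their densities, so that

$$
\mathbb EU_1^2\le\rho^2V_1\int p^2,\qquad
|\mathbb EU_1U_2|\le\rho^4V_2\,\delta^2\left(\int|p|\right)^2.
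$$

The $U_i$ are exchangeable, and so, by (3.1),

$$
\mathbb ET_3^2\le\frac1n\,\mathbb EU_1^2+|\mathbb EU_1U_2|\le\rho^2\,\frac{V_1M2^J}{n}+\rho^4L^2V_2\,\delta^2. \tag{3.4}
$$

The bounds (3.2)–(3.4) do not depend on $x$. Adding the $\mathbb L_2$ norms of $T_1$, $T_2$ and $T_3$ proves (2.2).

*The rates.* In part (ii) we have $\rho=1+4c/(\delta_0\ln n)\to1$. Thus the last two terms of (2.2) are $o(2^{-Js})$ provided that $\ell_n^{2s+1}/n\to0$ and $\ell_n^{2s}\delta^2\to0$. If $2\gamma\ge2s+1$, these two quantities equal

$$
n^{-1/(2\gamma+1)}(\ln n)^{-2}\qquad\text{and}\qquad\delta_0^2\,(\varepsilon\ln n)^{2/(2s+1)}.
$$

If $2\gamma<2s+1$, they equal

$$
n^{(2\gamma-4s-1)/[2s(2\gamma+1)]}(\ln n)^{2+1/s}\qquad\text{and}\qquad\delta_0^2\,n^{-1/(2\gamma+1)}(\ln n)^4.
$$

All four tend to zero, which proves (2.3). Finally, the rate displayed in (2.4) is $\ell_n^{-2s}$, and $2^{-2Js}\le(1+o(1))\,\ell_n^{-2s}$ for both choices of $J$ named there. ∎
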